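# For Leaky Neural Networks, One Response Determines Function and Form

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A linear system is determined by its step response. This article proves that the same is true of continuous-time neural networks with tanh or logistic neurons and an invertible linear ("leak") term. If two such nets, started at rest and driven by an injected current, have the same step response on some time interval, then they have the same response to every input. When the input also enters the activations, one sinusoid suffices, and there is an explicit substitute for any number of input channels. No genericity is assumed, the sizes are unknown, and the feedback loop may contain feedforward layers of any depth. Moreover, once redundant neurons are removed, one output trace from an unknown initial state determines the number of neurons and their interconnection. The proofs rest on a transcendence theorem that holds along every trajectory. The conclusion fails without the leak, with arctan in place of tanh, and with a ramp in place of the sinusoid.*

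**Keywords**—Recurrent neural networks, Identifiability, Universal inputs, Step response, Ax–Schanuel theorem.

## 1. INTRODUCTION

Most continuous-time models of neural activity combine a linear decay with saturating interactions. Two standard examples are the net of Hopfield (1984),

$$\dot x_i=-\alpha_ix_i+\sum_{j=1}^n f_{ij}\,\sigma(x_j)+g_iu+\theta_i,\qquad y=K\vec\sigma(x)+\eta, \tag{1}$$

and the firing-rate net

$$\dot x=-x+\vec\sigma(Ax+Bu),\qquad y=Cx. \tag{2}$$

Here $u$ is an input, $y$ is a measured output, and $\vec\sigma$ applies the activation $\sigma$ to each coordinate. More recent models replace the single layer of activations by a deep feedforward net, or alternate such nets with linear filters. We treat all of these together.

Throughout, $\sigma=\tanh$. Because biases are allowed, this also covers the logistic function.

### 1.1. Identification From One Experiment

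Albertini and Sontag (1993) proved that the input/output (i/o) map of a generic net of type (2), or of several related types, determines its weights up to relabelings and sign changes. An i/o map records infinitely many experiments. In their Section 7 they deduced from general results on analytic systems that one "universal" input can replace all of these, and that a generic smooth input will do. That argument does not decide whether any particular input is universal.

The inputs used in practice are steps and sinusoids, and sometimes there is no input at all. Such signals are far from generic, and for nonlinear systems one expects them to reveal little. Even for bilinear systems, the responses to steps of all amplitudes do not determine the i/o map (Sontag, Wang, & Megretski, 2009).

We show that leaky nets behave in this respect like linear systems. *The response to one step determines the i/o map of every net (1) with nonzero $\alpha_i$, started at rest. The response to $\sin t$ does so for every single-input net (2).* There are no exceptional weights, and the same holds at any depth. We also show that a single trace determines the wiring. For instance, the spontaneous activity of one neuron in a strongly connected Hopfield net determines all weights, thresholds, and time constants, provided only that no neuron is constant or copies another up to sign.

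### 1.2. The Role of the Leak

Take one neuron, $\dot x=-\alpha x+f\sigma(x)+gu$, $y=c\,\sigma(x)$, with $x(0)=0$ and $gc\ne0$. Its step response satisfies

$$\dot y=c\left(1-\frac{y^2}{c^2}\right)\left(-\alpha\operatorname{artanh}\frac yc+f\,\frac yc+g\right).$$

The experiment thus gives the right-hand side as a function of $y$ on an interval. If $\alpha\neq0$, this function has logarithmic branch points at $\pm c$. These reveal $|c|$, and the other parameters follow. If $\alpha=0$, only a cubic polynomial is left, and $|c|$ has no such signature. The leak matters because it places $x$ beside $\sigma(x)$, and the two are algebraically independent.

With many neurons, the experiment traces one curve in a space of high and unknown dimension. We must exclude an accidental identity among the activations along that curve. Any such identity would hold on the whole complex algebraic variety generated by the curve. The leak forces this variety to contain points at which the state moves arbitrarily fast. In the limit of high speed the feedback becomes negligible, and what remains is a feedforward net driven by polynomials. Such a net admits no accidental identities.

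### 1.3. Related Work

For feedforward tanh nets, uniqueness of weights is due to Sussmann (1992) for one hidden layer, to Fefferman (1994) for generic deep nets, and to Vlačić and Bölcskei (2021) for general architectures. We claim nothing new for that static case.

For recurrent nets, the closest work is Albertini and Sontag (1993). Defourneau and Petreczky (2019) obtained conditions for minimality by embedding nets in rational systems. Vanelli and Hendrickx (2024) proved generic local identifiability for discrete-time nets with a known graph. Annabi, Pomet, Prandi, and Sacchelli (2026) designed saturating inputs that recover the output matrix and, under full actuation and observation, the couplings.

The existence of universal inputs goes back to Sontag (1979) and Sussmann (1979). Sontag and Wang (2008) obtained smooth inputs that serve for all analytic systems at once. For linear systems there are explicit criteria (Willems, Rapisarda, Markovsky, & De Moor, 2005; Shakouri, van Waarde, & Camlibel, 2026). Theorem 1(b) below shows that a criterion of this linear kind is already sufficient for leaky nets.

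### 1.4. Remarks

The main outside tool is the theorem of Ax (1971) on exponentials of functions. Three further ideas are borrowed. Writing a tanh net as a polynomial system is standard. Extracting a limit curve by rescaling time is in the spirit of Zalcman (1975). Passing from a variety covered by cosets to a variety invariant under a subgroup is familiar from work on Bloch's conjecture (Kawamata, 1980). The main new step is Proposition 4.2, which produces the limit curve even when other neurons move on much faster time scales.

## 2. DEFINITIONS AND STATEMENTS OF RESULTS

A *net* $\Sigma$ with $n$ states, $N$ neurons, $m$ inputs, and $p$ outputs is a system

$$\begin{aligned}\dot x&=Dx+Fs+Gu+\theta,\\ z&=Ax+Ls+Bu+\beta,\qquad s=\vec\sigma(z),\\ y&=Cx+Ks+Ju+\eta,\end{aligned}\tag{3}$$

with real coefficients, where $L=(l_{ji})$ is a strictly lower triangular $N\times N$ matrix. The second line is therefore a feedforward net of arbitrary depth, with skip connections allowed. Solutions exist and are unique for all locally bounded measurable inputs.

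The net is *leaky* if $D$ is invertible. Stability is not required. The class includes (1) when all $\alpha_i\neq0$, as well as (2) and the variant $\dot x=-x+\vec\sigma(Ax)+Gu$.

A net *at rest* is a net together with an initial state $x^0$ that is an equilibrium for $u=0$. Two nets at rest, with the same $m$ and $p$, are *i/o equivalent* if they give the same output for every input on $[0,\infty)$.

A *test input* is a real function of the form

$$u(t)=u_0+\sum_{\gamma}p_\gamma(t)e^{\gamma t},$$

where the sum is finite, the $\gamma$ are nonzero complex numbers, and the $p_\gamma$ are polynomial vectors. Constants and sums of sinusoids are test inputs.

A test input is *admissible* for (3) if $Bu(0)=0$ and $Ju(0)=0$. Thus $\sin t$ is always admissible, and a step is admissible when the input enters only through $G$. Some such condition is needed, because a step evaluates a static map at just one point.

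A test input, with Laplace transform $\hat u(\lambda)$, is *rich of order $d$* if there is no nonzero row $\pi(\lambda)$ of real polynomials of degree at most $d$ with $\pi\hat u=0$. For $m=1$, every nonzero test input is rich of all orders. The input $(\sin t,\dots,\sin mt)$ is rich of order 1.

**THEOREM 1.** *Let $\Sigma$ and $\bar\Sigma$ be leaky nets at rest, of any sizes, with $m$ inputs and $p$ outputs. Let $u^*$ be one of the following:*

(a) *for $m=1$, a nonzero test input admissible for both nets;*

(b) *for any $m$, a test input admissible for both nets and rich of order $d$, where $d$ is the degree of the minimal polynomial of $\operatorname{diag}(D,\bar D)$;*

(c) *for any $m$, the input $u^*_k(t)=\tanh(k\sin t)$, $k=1,\dots,m$.*

*If the two responses to $u^*$ agree on an interval of positive length, then $\Sigma$ and $\bar\Sigma$ are i/o equivalent.*

Richness is needed already for linear systems. If $\pi\hat u=0$, then the system with transfer function $\pi(\lambda)/(\lambda+1)^d$ has zero response to $u$.

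We next turn from function to form. The connections from neurons to neurons, and from neurons to outputs, are described by the rational matrices

$$W(\lambda)=L+A(\lambda I-D)^{-1}F,\qquad H(\lambda)=K+C(\lambda I-D)^{-1}F.$$

The connections from the input are described by

$$W_u(\lambda)=B+A(\lambda I-D)^{-1}G,\qquad H_u(\lambda)=J+C(\lambda I-D)^{-1}G.$$

In (1) and (2) these display the weights directly (Section 5.3).

Draw an edge from neuron $j$ to neuron $i$ if $W_{ij}\ne0$, and from $j$ to the output if the $j$th column of $H$ is nonzero. A neuron is *visible* if it has a directed path to the output. A solution is *reduced* if no $z_j$ is constant and there is no identity $z_i\equiv\pm z_j$ with $i\neq j$.

**THEOREM 2.** *Let $\Sigma$ and $\bar\Sigma$ be leaky nets in which all neurons are visible. Take a reduced solution of each, with arbitrary initial states and arbitrary test inputs, which may be different or zero. If the outputs agree on an interval of positive length, then $N=\bar N$ and there is a signed permutation matrix $T$ such that*

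$$z\equiv T\bar z,\qquad \bar W=T^{-1}WT,\qquad \bar H=HT. \tag{4}$$

*If the solutions are the responses from rest to an input $u^*$ as in Theorem 1, then also $\bar W_u=T^{-1}W_u$ and $\bar H_u=H_u$.*

The hypotheses of visibility and reducedness say exactly that the output cannot be produced with fewer neurons (Remark 5.2).

Both theorems follow from a result about arbitrary trajectories. For a tuple $z$ of analytic functions, let $\operatorname{rk}z$ be the dimension of their span over $\mathbb Q$ modulo constant functions. We write $\operatorname{td}$ for transcendence degree over $\mathbb C$.

**THEOREM 3.** *Let $(x,z,s)$ be any solution of a leaky net without inputs. Then:*

(a) *every complex linear combination of the $x_i$ that is algebraic over the field $\mathbb C(s)$ is constant;*

(b) *$\operatorname{td}\mathbb C(s)=\operatorname{rk}z$;*

(c) *if the solution is reduced and $c_1x+c_2s$ is constant for some rows $c_1,c_2$, then $c_2=0$.*

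## 3. GENERAL SETUP

### 3.1. Two Reductions

A test input can be written as $u=u_0+C_0v$, where $\dot v=D_0v$ and $D_0$ is real and invertible. Appending $v$ to the state turns a leaky net with a test input into a leaky net without inputs. In particular, its solutions extend analytically to all of $\mathbb R$, and an identity on an interval holds everywhere. Fields such as $\mathbb C(s)$ are taken inside the quotient field of the complex-valued analytic functions on $\mathbb R$.

Given a solution, call neuron $j$ *idle* if $z_j$ is constant. Call it a *repeat* if it is not idle and $z_j\equiv\pm z_i$ for some $i<j$. The other neurons are *retained*, and $s_{\rm ret}$ is the vector of their activations. Since $\sigma$ is odd,

$$s=\Pi s_{\rm ret}+\text{constant}. \tag{5}$$

Here the row of $\Pi$ for an idle neuron is zero, and every other row has one nonzero entry, equal to $\pm1$. Each repeat copies an *earlier* retained neuron. Substituting (5) in (3) therefore gives a net on the retained neurons, with the same $D$ and a reduced solution.

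### 3.2. Tools

Since $e^{2z}=(1+\sigma(z))/(1-\sigma(z))$, we have $\mathbb C(\vec\sigma(z))=\mathbb C(e^{2z})$ for every tuple $z$, with exponentials taken coordinatewise. Each rational linear relation among the $z_j$, modulo constants, gives a multiplicative relation among their exponentials. Hence

$$\operatorname{td}\mathbb C(\vec\sigma(z))\le\operatorname{rk}z. \tag{6}$$

We use four known facts.

**(F1)** (Ax, 1971, Theorem 3.) If $z$ is a tuple of analytic functions of one variable and $\operatorname{rk}z\ge1$, then $\operatorname{td}\mathbb C(z,e^{2z})\ge\operatorname{rk}z+1$.

**(F2)** (Sussmann, 1992.) Let $(a_j,b_j)$ be real pairs, distinct up to sign, with $a_j\ne0$. Then the functions $1$ and $\sigma(a_jv+b_j)$ of $v$ are linearly independent.

**(F3)** Suppose a nonnegative semialgebraic function on a semialgebraic set has infimum zero. Then it tends to zero as $\varepsilon\to0^+$ along a curve in the set whose coordinates are convergent Laurent series in $\varepsilon$, with finitely many negative powers. This is semialgebraic choice followed by Puiseux expansion (Bochnak, Coste, & Roy, 1998; van den Dries, 1998).

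**(F4)** (Hörmander, 1958.) For a real polynomial $\psi$ with real zero set $Z$, there are $c,a,b>0$ such that

$$|\psi(\xi)|\ge c\,(1+|\xi|)^{-a}\min\{1,\operatorname{dist}(\xi,Z)\}^{b}$$

for all real $\xi$. The minimum is read as 1 if $Z$ is empty.

We apply (F3) and (F4) in complex spaces by separating real and imaginary parts.

## 4. TECHNICAL RESULTS

In this section we fix a solution $(x,z,s)$ of a net without inputs and prove Theorem 3. We write $A_j$ for the $j$th row of $A$.

### 4.1. The Variety of a Trajectory

The pair $(x,s)$ satisfies

$$\dot x=Dx+Fs+\theta,\qquad \dot s_j=(1-s_j^2)\Big(A_j\dot x+\sum_{i<j}l_{ji}\dot s_i\Big). \tag{7}$$

By successive substitution, (7) defines a polynomial vector field on $\mathbb C^{n+N}$. Let $V\subseteq\mathbb C^{n+N}$ be the common zero set of all polynomials that vanish along our solution. That set of polynomials is closed under differentiation along (7). By analyticity, *every solution of (7) along a segment of complex time that starts in $V$ remains in $V$.*

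A coordinate $s_j$ that starts at $\pm1$ stays there, and we call such a neuron *saturated*. For a set $S$ of neurons, say that $s^*\in\mathbb R^N$ has *type $S$* if $s_j^*=\pm1$ for $j\in S$ and $|s_j^*|<1$ for $j\notin S$.

The first lemma describes the feedforward part of the net when it is driven by polynomials.

**LEMMA 4.1.** *Let $s^*$ have type $S$, and let $P_j$, $j\notin S$, be complex polynomials vanishing at $0$. Put $\phi_j\equiv s_j^*$ for $j\in S$, and define recursively for $j\notin S$*

$$\zeta_j(\tau)=\operatorname{artanh}s_j^*+P_j(\tau)+\sum_{i<j}l_{ji}\big(\phi_i(\tau)-s_i^*\big),\qquad \phi_j=\sigma(\zeta_j). \tag{8}$$

*There is a ray from the origin of the $\tau$-plane on which all the $\zeta_j$ are defined and stay a fixed positive distance from the poles of $\sigma$. It can be chosen so that, as $\tau\to\infty$ along it:*

1. *if $P_j\ne0$, then $|\operatorname{Re}\zeta_j|\ge c|\tau|$ eventually, for some $c>0$;*
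2. *$\phi(\tau)$ tends to a vector $s^{**}$ of type $S'=S\cup\{j\notin S:P_j\neq0\}$.*

*Proof.* Suppose that the $\phi_i$, $i<j$, are holomorphic on an open set that contains $0$ and has countable complement. This set is connected, and $\zeta_j$ is holomorphic on it. Because $\zeta_j(0)$ is real, $\cosh\zeta_j$ is not identically zero, so its zeros are isolated. Removing them leaves an open set of the same kind, on which $\phi_j$ is holomorphic.

By induction, all the functions are therefore defined on all but countably many rays. Choose such a ray $\tau=\rho e^{i\varphi}$ for which each nonzero $P_j(\rho e^{i\varphi})$, as a polynomial in $\rho$, has a leading coefficient with nonzero real part.

Use induction on $j$ again. If the earlier $\phi_i$ have real limits, so does the sum in (8). If $P_j\neq0$, statement 1 follows, and $\phi_j\to\pm1$. If $P_j=0$, then $\zeta_j$ has a finite real limit, and $\phi_j$ has a limit in $(-1,1)$. In both cases $\zeta_j$ stays away from the poles for large $\rho$. It does so for bounded $\rho$ by compactness. ■

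### 4.2. Limits at High Speed

Let $\mathcal J$ be a set of neurons such that $l_{ji}=0$ whenever $j\in\mathcal J$ and $i\notin\mathcal J$. A subscript $\mathcal J$ denotes restriction to these indices. Let $R$ be any complex matrix with $n$ columns, and let $\Phi$ consist of the rows of $R$ and the rows $A_j$, $j\in\mathcal J$. The seminorm

$$\|\xi\|=\max_{1\le\nu\le n}|\Phi D^\nu\xi|$$

measures how fast $\Phi x$ moves under the linear flow from $\xi$.

**PROPOSITION 4.2.** *Suppose that, for some real $t_0$, the seminorm $\|\xi\|$ is unbounded on the set*

$$\{\xi\in\mathbb C^n:(\xi,s(t_0))\in V,\ R\xi=Rx(t_0)\}.$$

*Then there are polynomial vectors $Q(\tau)$ and $P_{\mathcal J}(\tau)$, vanishing at $0$ and not both identically zero, with the following property. Define $\zeta_{\mathcal J}$ near $\tau=0$ by*

$$\zeta_{\mathcal J}=z_{\mathcal J}(t_0)+P_{\mathcal J}+L_{\mathcal J}\big(\vec\sigma(\zeta_{\mathcal J})-s_{\mathcal J}(t_0)\big). \tag{9}$$

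*Then every polynomial $\Psi$ with $\Psi(Rx,s_{\mathcal J})\equiv0$ satisfies*

$$\Psi\big(Rx(t_0)+Q(\tau),\ \vec\sigma(\zeta_{\mathcal J}(\tau))\big)\equiv0. \tag{10}$$

*Proof.* Neurons outside $\mathcal J$ may move much faster than $\Phi x$. We deal with them by saturating as many as possible.

For a set $S$ disjoint from $\mathcal J$, an *escape of type $S$* is a sequence of points $(\xi,\omega)\in V$ along which

$$\|\xi\|\to\infty,\qquad R\xi\to Rx(t_0),\qquad \omega\to s^*. \tag{11}$$

We require that $s^*$ have type $S$, that $s^*_{\mathcal J}=s_{\mathcal J}(t_0)$, and that $\omega_j=s_j^*$ exactly for all $j\in S$ and all terms of the sequence. By hypothesis there is an escape of type $\emptyset$. Choose an escape with $S$ as large as possible.

*Step 1: the time scale.* Apply (F3) to the function

$$(1+\|\xi\|)^{-1}+|R\xi-Rx(t_0)|+|\omega-s^*|$$

on $\{(\xi,\omega)\in V:\omega_S=s_S^*\}$. This gives a Laurent curve $(\xi(\varepsilon),\omega(\varepsilon))$ in that set along which (11) holds.

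Let $\Theta$ consist of the rows of $R$ and all rows $A_j$ with $j\notin S$. For $\nu\ge1$, let $o_\nu$ be the order of the pole of $\Theta D^\nu\xi(\varepsilon)$ at $\varepsilon=0$, with $o_\nu=0$ if there is no pole. These orders are at most the order $\kappa$ of the pole of $\xi(\varepsilon)$. They are not all zero, by (11). Thus $q=\max_{\nu\ge1}o_\nu/\nu$ exists and is positive. After replacing $\varepsilon$ by a power of itself, and redefining $o_\nu$, $\kappa$, and $q$, we may assume that $q$ is an integer.

In the expansion

$$\Theta\big(e^{\varepsilon^q\tau D}-I\big)\xi(\varepsilon)=\sum_{\nu\ge1}\varepsilon^{q\nu}\,\Theta D^\nu\xi(\varepsilon)\,\frac{\tau^\nu}{\nu!},$$

each coefficient is holomorphic at $\varepsilon=0$, and at least one is nonzero there. The terms with $\nu>\kappa$ sum to $O(\varepsilon|\tau|^{\kappa+1})$ when $\varepsilon^q|\tau|\le1$. Consequently

$$\Theta\big(e^{\varepsilon^q\tau D}-I\big)\xi(\varepsilon)=\big(Q(\tau),P(\tau)\big)+o(1)\quad\text{uniformly for }|\tau|\le\log^2\varepsilon. \tag{12}$$

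Here $(Q,P)$ is a nonzero polynomial vector vanishing at $0$. The part $Q$ corresponds to the rows of $R$, and $P=(P_j)_{j\notin S}$. Apply Lemma 4.1 to $s^*$ and $P$, and restrict $\tau$ to the resulting ray.

*Step 2: following the ray.* Let $(x^\varepsilon,s^\varepsilon)$ be the solution of (7) that starts at $(\xi(\varepsilon),\omega(\varepsilon))$, evaluated at time $\varepsilon^q\tau$. For $j\in S$ we have $s_j^\varepsilon=s_j^*$. For $j\notin S$ we have $s_j^\varepsilon=\sigma(z_j^\varepsilon)$, where

$$z_j^\varepsilon=\operatorname{artanh}\omega_j+A_j(x^\varepsilon-\xi)+\sum_{i<j}l_{ji}(s_i^\varepsilon-\omega_i), \tag{13}$$

as long as no $z_j^\varepsilon$ meets a pole. This is checked by differentiation. Put

$$\mathcal E(\tau)=|\omega-s^*|+\max_{j\notin S}|A_j(x^\varepsilon-\xi)-P_j(\tau)|.$$

Let $2\delta>0$ be a lower bound for the distance of the $\zeta_j$ from the poles. Both $\sigma$ and $\sigma'$ are bounded on the set of points at distance at least $\delta$ from the poles. Comparing (13) with (8), by induction on $j$, we find positive constants $\delta_0$ and $c_0$, independent of $\varepsilon$ and $\tau$, such that

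$$\mathcal E\le\delta_0\quad\Longrightarrow\quad|z_j^\varepsilon-\zeta_j|\le c_0\mathcal E\le\delta\ \ (j\notin S),\qquad|s^\varepsilon-\phi|\le c_0\mathcal E. \tag{14}$$

While $\mathcal E\le\delta_0$ and $|\tau|\le\log^2\varepsilon$, the vector $s^\varepsilon$ is therefore uniformly bounded. Variation of constants then gives

$$x^\varepsilon=e^{\varepsilon^q\tau D}\xi(\varepsilon)+O(\varepsilon^q|\tau|). \tag{15}$$

By (12) and (15), $\mathcal E=o(1)$ uniformly in this range. For small $\varepsilon$, then, $\mathcal E$ starts below $\delta_0$ and cannot reach it. So the solution exists on the ray up to $|\tau|=\log^2\varepsilon$. It lies in $V$, and uniformly on this segment

$$Rx^\varepsilon=Rx(t_0)+Q(\tau)+o(1),\qquad s^\varepsilon=\phi(\tau)+o(1). \tag{16}$$

Now let $\Psi(Rx,s_{\mathcal J})\equiv0$. This relation holds on $V$. Letting $\varepsilon\to0$ in (16) proves (10) on the ray, and hence for all $\tau$ near $0$. By the assumption on $\mathcal J$, equations (8) restrict to (9). It remains to show that $Q$ and $P_{\mathcal J}$ are not both zero.

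*Step 3: saturating more neurons.* Suppose that both are zero. Then some $P_j$ with $j\notin S\cup\mathcal J$ is nonzero. The set $S'$ of Lemma 4.1 is thus strictly larger than $S$ and disjoint from $\mathcal J$. Also, $\phi_{\mathcal J}$ is constant by (9), so $s^{**}_{\mathcal J}=s_{\mathcal J}(t_0)$.

Let $(\xi',\omega')\in V$ be the point reached at $|\tau|=\log^2\varepsilon$. By (15) and (16),

$$|\xi'|=O(\varepsilon^{-\kappa}),\qquad R\xi'\to Rx(t_0),\qquad\omega'\to s^{**}.$$

By the Cayley–Hamilton theorem, the null space of $\|\cdot\|$ is invariant under $D$. Passing to the quotient shows that $\|e^{tD}\xi\|\ge\frac12\|\xi\|$ for all $\xi$ and all small complex $t$. Hence (15) gives $\|\xi'\|\to\infty$.

For $j\in S'$, Lemma 4.1 and (14) give $|\omega_j'-s_j^{**}|=O(e^{-c\log^2\varepsilon})$, which is smaller than every power of $\varepsilon$. Apply (F4) to

$$\psi(\xi,\omega)=\sum_k|\Psi_k(\xi,\omega)|^2+\sum_{j\in S'}|\omega_j-s_j^{**}|^2,$$

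where the $\Psi_k$ are finitely many polynomials defining $V$. The value $\psi(\xi',\omega')$ decays faster than every power of $\varepsilon$, while $(\xi',\omega')$ grows at most like a power of $1/\varepsilon$. It follows that the zero set $\{(\xi,\omega)\in V:\omega_{S'}=s^{**}_{S'}\}$ is nonempty, and that its distance from $(\xi',\omega')$ tends to zero.

Nearest points of that set form an escape of type $S'$. This contradicts the choice of $S$. ■

### 4.3. Proof of Theorem 3

Now assume that $D$ is invertible. Let $U$ be the space of complex rows $c$ such that $cx$ is algebraic over $\mathbb C(s)$. Let the rows of $R$ be a basis of $U$, and put

$$f=Rx,\qquad\Delta=\operatorname{rk}z-\operatorname{td}\mathbb C(s)\ge0.$$

For (a) and (b) we must show that $f$ is constant and that $\Delta=0$.

A *probe* is a finite, possibly empty, tuple $z'$ of functions of $t$ satisfying

$$z'=A'x+L's'+\beta',\qquad s'=\vec\sigma(z'),$$

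with real coefficients and $L'$ strictly lower triangular. It is a feedforward net that reads the state without acting on it. Call the probe *faithful* if:

- **(P1)** $s'$ is algebraic over $\mathbb C(s)$;
- **(P2)** $f$ is algebraic over $\mathbb C(s')$;
- **(P3)** $\operatorname{rk}z'-\operatorname{td}\mathbb C(s')\ge\Delta$.

The tuple $z$ itself is a faithful probe. Choose a faithful probe $z'=(z_1',\dots,z_M')$ with $\operatorname{td}\mathbb C(s')$ minimal. Removing idle neurons and repeats changes neither its field nor its rank, so we may take it reduced.

If $M=0$, then (P2) gives (a) and (P3) gives (b). We assume $M\ge1$ and construct a faithful probe of smaller transcendence degree.

*Step 1: there are points of arbitrarily high speed.* Suppose that every row of $A'$ were in $U$. Then $z'$ would be algebraic over $\mathbb C(s')$ by (P2). By (6) we would have $\operatorname{td}\mathbb C(z',e^{2z'})\le\operatorname{rk}z'$, contrary to (F1). So some row $A_j'$ is not in $U$.

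Because $D$ is invertible, the identity matrix is a linear combination of $D,\dots,D^n$. Therefore $h=A_j'D^\nu\notin U$ for some $1\le\nu\le n$. This is the only use of the leak.

Adjoin the probe to the net as a set $\mathcal J$ of additional neurons, and let $V$ be the variety of the enlarged solution $(x,s,s')$. Let $V_0$ be the Zariski closure of the curve $(f,s,s')$. It is irreducible because the curve is analytic. By (P1), $hx$ is transcendental over $\mathbb C(f,s,s')$. Hence the map

$$V\to V_0\times\mathbb C,\qquad(\xi,\omega)\mapsto(R\xi,\omega,h\xi)$$

has Zariski dense image.

By Chevalley's theorem, the image contains all points of $V_0\times\mathbb C$ off the zero set of some polynomial that does not vanish identically there. Expand this polynomial in the last variable. Some coefficient is a nonzero analytic function along the curve. Thus, for all but countably many $t_0$, the form $h\xi$ takes all but finitely many values on the fiber of $V$ over $(f,s,s')(t_0)$.

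Proposition 4.2 applies at each such $t_0$. It gives polynomial vectors $(Q,P)\neq0$ and a curve

$$\zeta=z'(t_0)+P+L'\big(\vec\sigma(\zeta)-s'(t_0)\big) \tag{17}$$

such that $(f(t_0)+Q,\vec\sigma(\zeta))$ satisfies all polynomial relations of $(f,s')$.

By (P2), each $f_i$ satisfies a polynomial equation with coefficients in $\mathbb C[s']$. Discard the countably many $t_0$ at which a leading coefficient vanishes. Also discard those at which $z_i'(t_0)=\pm z_j'(t_0)$ for some $i\ne j$.

For the remaining $t_0$, the curve $\zeta$ is not constant. Otherwise $P=0$ by (17), and each $f_i(t_0)+Q_i(\tau)$ would be a root of a fixed nonzero polynomial, so that $Q=0$ as well.

*Step 2: some exponentials are free.* For each remaining $t_0$, let

$$\Lambda=\{\mu\in\mathbb Z^M:\mu\cdot\zeta\text{ is constant}\}.$$

This is a direct summand of $\mathbb Z^M$ of corank $b=\operatorname{rk}\zeta\ge1$. There are only countably many subgroups of $\mathbb Z^M$, so one $\Lambda$ occurs for an uncountable set of times $t_0$. Fix this $\Lambda$ and consider only those times.

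Choose a basis $\mu_1,\dots,\mu_M$ of $\mathbb Z^M$ whose first $M-b$ elements span $\Lambda$. For $v\in\mathbb C^M$, put

$$X(v)=(e^{2\mu_i\cdot v})_{i\le M-b},\qquad Y(v)=(e^{2\mu_i\cdot v})_{i>M-b}.$$

Each $e^{2v_j}$ is a Laurent monomial in $X(v)$ and $Y(v)$. Along $\zeta$, the vector $X(\zeta)=X(z'(t_0))$ is constant. So (17) shows that $\mathbb C(\zeta,e^{2\zeta})\subseteq\mathbb C(\tau,Y(\zeta))$. By (F1), the smaller field has transcendence degree at least $b+1$. Hence

$$\tau\text{ and the }b\text{ components of }Y(\zeta)\text{ are algebraically independent.} \tag{18}$$

Suppose that $\Psi(f,X(z'),Y(z'))\equiv0$ for a polynomial $\Psi$. After clearing the denominators $1\pm s_j'$, this is a polynomial relation of $(f,s')$. Therefore

$$\Psi\big(f(t_0)+Q(\tau),\,X(z'(t_0)),\,Y(\zeta(\tau))\big)\equiv0.$$

By (18), we may replace $Y(\zeta)$ by independent variables and then set $\tau=0$. So every coefficient of $\Psi$, regarded as a polynomial in $Y$, vanishes at $(f,X(z'))(t_0)$. This holds for uncountably many $t_0$, and hence identically in $t$. We have shown that

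$$\text{the components of }Y(z')\text{ are algebraically independent over }\mathbb C(f,X(z')). \tag{19}$$

*Step 3: the other exponentials come from a probe.* Let $e_1,\dots,e_M$ be the standard basis. We claim that

$$(\mu^{\mathsf T}L')_j=0\qquad\text{whenever }\mu\in\Lambda\text{ and }e_j\notin\Lambda. \tag{20}$$

Fix one of our times $t_0$. By (17), the function

$$\mu\cdot P(\tau)+\sum_j(\mu^{\mathsf T}L')_j\,\sigma(\zeta_j(\tau))$$

is constant. With $X$ held at $X(z'(t_0))$, the sum is a rational function of $Y$, evaluated at $Y(\zeta)$. By (18), this rational function is constant.

Choose a real vector $a$ orthogonal to $\Lambda$, with $a_j\ne0$ whenever $e_j\notin\Lambda$. This is possible because such an $e_j$ is not in the real span of $\Lambda$. Since $X$ is constant on the line $z'(t_0)+va$, the function

$$\sum_j(\mu^{\mathsf T}L')_j\,\sigma\big(a_jv+z_j'(t_0)\big)$$

of $v\in\mathbb R$ is constant. The numbers $z_j'(t_0)$ are distinct up to sign, so (F2) gives (20).

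Let $z''$ consist of those $z_j'$ with $e_j\in\Lambda$, in their original order, followed by $\mu_1\cdot z',\dots,\mu_{M-b}\cdot z'$. By (20), this is a probe. Its activations $s''$ generate the field $\mathbb C(X(z'))\subseteq\mathbb C(s')$, so it satisfies (P1). From (19) and (P2) for $z'$,

$$\operatorname{td}\mathbb C(f,s'')+b=\operatorname{td}\mathbb C(f,s')=\operatorname{td}\mathbb C(s')=\operatorname{td}\mathbb C(s'')+b.$$

Thus $z''$ satisfies (P2), and its transcendence degree is smaller by exactly $b$. Finally, $\operatorname{rk}z''\ge\operatorname{rk}z'-b$, so it satisfies (P3). This contradicts minimality and proves (a) and (b).

*Proof of* (c). By (a), $c_1x$ is constant, and hence so is $c_2s$. Let $r=\operatorname{rk}z$, and choose real analytic functions $w_1,\dots,w_r$ such that $z_j=\mu_j\cdot w+b_j$ with $\mu_j\in\mathbb Z^r$ and $b_j\in\mathbb R$.

The $s_j$ are rational functions of the $e^{2w_i}$, so by (b) these $r$ exponentials are algebraically independent. Therefore $\sum_j(c_2)_j\,\sigma(\mu_j\cdot v+b_j)$ is constant on all of $\mathbb R^r$. Because the solution is reduced, each $\mu_j$ is nonzero and the pairs $(\mu_j,b_j)$ are distinct up to sign. Restricting to a generic line through the origin and applying (F2) gives $c_2=0$. ■

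## 5. PROOF OF MAIN RESULTS

Theorem 3 implies that the retained neurons excite the linear part of the net as independent inputs would.

**LEMMA 5.1.** *Take a solution of a leaky net under a test input, and let $\Pi$ be as in (5). If $c_1x+c_2s+c_3u$ is constant, then*

$$\big[c_2+c_1(\lambda I-D)^{-1}F\big]\Pi=0.$$

*Proof.* Suppose first that there is no input and that the solution is reduced. By Theorem 3(c), $c_2=0$, and so $c_1x$ is constant. Differentiation shows that $c_1Dx+c_1Fs$ is constant. Repeating the argument gives $c_1D^\nu F=0$ for all $\nu\ge0$.

In general, make both reductions of Section 3.1. They replace $D$, $F$, $c_1$, and $c_2$ by

$$\begin{pmatrix}D&GC_0\\0&D_0\end{pmatrix},\qquad\begin{pmatrix}F\Pi\\0\end{pmatrix},\qquad(c_1,\ c_3C_0),\qquad c_2\Pi.$$

The first case now gives $c_2\Pi=0$ and $c_1D^\nu F\Pi=0$ for all $\nu\geq0$. ■

### 5.1. Proof of Theorem 1

Case (a) is contained in case (b), which we treat first. Run the two nets in parallel and subtract their outputs. This gives one leaky net at rest, written as (3), whose response to $u^*$ is zero. We must show that its response to every input is zero.

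Let $z^0,s^0,y^0$ be the resting values. Since $u^*$ is admissible, these are also the values at $t=0$ in the experiment. Classify the neurons as idle, repeated, or retained in that experiment. Equation (5) becomes $s=s^0+\Pi w^*$, where $w^*=s_{\rm ret}-s^0_{\rm ret}$.

Cut the loop at the retained neurons. The result is a linear system with two inputs, $w$ and $u$:

$$\begin{aligned}\dot\xi&=D\xi+F\Pi w+Gu,\qquad\xi(0)=0,\\ z&=z^0+A\xi+L\Pi w+Bu,\\ y&=y^0+C\xi+K\Pi w+Ju.\end{aligned}\tag{21}$$

For $(w,u)=(w^*,u^*)$ it reproduces the experiment, with $\xi=x-x^0$. For that pair it satisfies

$$z_j=z_j^0\ \ (j\text{ idle}),\qquad z_j=\pm z_i\ \ (j\text{ a repeat of the retained neuron }i),\qquad y=0. \tag{22}$$

*We claim that (22) holds for all $(w,u)$.* The resting values satisfy (22), so each scalar relation in (22) has the form $c_1\xi+c_2\Pi w+c_3u=0$. By Lemma 5.1, the transfer function from $w$ to its left-hand side vanishes. Taking Laplace transforms of what remains gives

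$$\big[c_3+c_1(\lambda I-D)^{-1}G\big]\,\widehat{u^*}(\lambda)=0.$$

Multiplication by the minimal polynomial of $D$ turns the bracket into a row of polynomials of degree at most $d$. By richness, the bracket is zero. Both transfer functions vanish, which proves the claim.

Now take any input $u$, and close the loop in (21) by setting $w_i=\sigma(z_i)-s_i^0$ for each retained $i$. The closed loop is a net, by Section 3.1, so it has a solution. By (22), this solution satisfies $\vec\sigma(z)=s^0+\Pi w$ in every coordinate. Hence $x^0+\xi$ is the solution of the original net for the input $u$. Its output is zero, again by (22).

For case (c), place $m$ new neurons before all the others. Give them the arguments $v,2v,\dots,mv$, where $v$ is a new scalar input, and let their activations replace $u_1,\dots,u_m$. The enlarged net is leaky and at rest, and its response to $v=\sin t$ is zero. The new neurons are retained. By the claim just proved, (22) holds for all $(w,v)$.

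In the cut system, the arguments of the old neurons do not depend on $v$. So no old neuron can be a repeat of a new one. The first $m$ components of $w$ therefore play exactly the role of $u$ in (21), and (22) holds for the old neurons for all $(w,u)$. We conclude as before. ■

### 5.2. Proof of Theorem 2

Run the nets in parallel, with the joint test input $(u,\bar u)$. Call neurons $j$ of $\Sigma$ and $\bar\jmath$ of $\bar\Sigma$ *matched* if $z_j\equiv\pm\bar z_{\bar\jmath}$. Since both solutions are reduced, each neuron has at most one match. Each column of $\Pi$ belongs either to one unmatched neuron or to one matched pair.

Apply Lemma 5.1 to the coordinates of $y-\bar y$. It shows that an unmatched neuron has a zero column in $H$ or $\bar H$, as appropriate. Next apply the lemma to $z_i\mp\bar z_{\bar\imath}$ for a matched pair. It shows that $W_{ij}=0$ for every unmatched neuron $j$ of $\Sigma$, and likewise for $\bar\Sigma$.

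Thus no edge leads from an unmatched neuron to a matched neuron or to the output. By visibility, all neurons are matched. Hence $z=T\bar z$ and $s=T\bar s$ for a signed permutation $T$. The same two applications of Lemma 5.1 now read $HT=\bar H$ and $WT=T\bar W$, which is (4).

In the setting of Theorem 1, the relations $z=T\bar z$ and $y=\bar y$ are those in (22). They hold in the cut system for $w=0$ and every $u$. This gives $W_u=T\bar W_u$ and $H_u=\bar H_u$. ■

*Remark 5.2.* Idle neurons and repeats can be eliminated by (5). Invisible neurons can be deleted, since their transfer functions to the visible neurons and to the output are zero. Repeating these operations produces a net that satisfies the hypotheses of Theorem 2 and has the same output. By that theorem, all such nets have the same number of neurons. So the hypotheses hold exactly when the number of neurons is the least possible for the given output.

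### 5.3. Special Cases

*5.3.1. Hopfield nets.* Consider (1) with $u=0$ and all $\alpha_i\ne0$. Here $z=x$, $W_{ij}=f_{ij}/(\lambda+\alpha_i)$, and $H=K$.

**COROLLARY 5.3.** *Take reduced solutions of two such nets, in each of which every neuron has a path of nonzero weights to the output. If the outputs agree on an interval, then after relabelings and sign changes the nets have the same size, weights, thresholds, decay rates, and initial state.*

*Proof.* After the change given by $T$, we have $x=\bar x$, $W=\bar W$, and $K=\bar K$. Then $\eta=\bar\eta$, and $F=\lim_{\lambda\to\infty}\lambda W=\bar F$. Subtracting the state equations gives $(\alpha_i-\bar\alpha_i)x_i=\theta_i-\bar\theta_i$. Since $x_i$ is not constant, both differences vanish. ■

*5.3.2. Firing-rate nets.* For (2) with $x(0)=0$, we have $W=A/(\lambda+1)$, $H=C/(\lambda+1)$, $W_u=B$, and $d=1$. The response to $(\sin t,\dots,\sin mt)$ therefore determines the i/o map within this class, whatever the sizes and weights.

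Suppose that the rows of $B$ are nonzero and distinct up to sign. Then the solution is reduced, because (22) must hold for all $u$. If also $(A,C)$ is observable, then all neurons are visible, because the invisible coordinates span an $A$-invariant subspace of $\ker C$. Both conditions hold on the generic class of Albertini and Sontag (1993). For $\sigma=\tanh$, their conclusion that $(A,B,C)$ is unique up to signed permutation thus follows from this one explicit experiment.

*5.3.3. Deep nets.* In general, $L=W(\infty)$ and $K=H(\infty)$, so Theorem 2 determines all weights internal to the feedforward layers. Suppose that in both nets $(D,F)$ is controllable and the state is observable through $(Ax,Cx)$. Linear realization theory then determines $(D,F,A,C)$ from $(W,H)$, up to a change of state coordinates.

## 6. LIMITS OF THE RESULTS

Three examples show that the assumptions on the leak, the activation, and the input cannot simply be dropped.

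*Example 6.1 (no leak).* The nets

$$\dot x=-\tanh x+\tfrac12-\tfrac12u,\qquad y=2\tanh x-1,\qquad\tanh x(0)=\tfrac12,$$

$$\dot{\bar x}=-\tfrac14\tanh\bar x-\tfrac34u,\qquad\bar y=\tanh\bar x,\qquad\bar x(0)=0$$

are at rest. For $u=1$, both outputs solve $\dot y=-\frac14(1-y^2)(y+3)$ with $y(0)=0$. For $u=3$, however, $y\to-3$ while $|\bar y|<1$.

*Example 6.2 (another sigmoid).* Let $\dot x_1=-x_1+u$ and $\dot x_2=-2x_2+2u$, with $x(0)=0$ and

$$y=\arctan(4x_1-2x_2)+\arctan(2x_1+1)-\arctan(2x_1-1)-\pi/2.$$

For $u=1$ we have $4x_1-2x_2=2x_1^2$. The identity

$$\arctan(2v^2)+\arctan(2v+1)-\arctan(2v-1)=\pi/2$$

then gives $y\equiv0$. For $u=2$, the output tends to $\arctan4-\arctan8\neq0$. So Theorem 1 does not extend to all odd, bounded, analytic sigmoids.

*Example 6.3 (a ramp).* Choose $b$ with $\sinh b=1$, and put

$$h(w)=\frac1{1+\operatorname{sech}^2w}=1-\frac{\tanh(w+b)-\tanh(w-b)}{2\sqrt2}.$$

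With $w=x+u/2$, the equations

$$y=w+\tanh w-u,\qquad\dot x=h(w)-\tfrac12-y,\qquad x(0)=0$$

define a net at rest with three neurons and $D=-1$. For $u=t$, the solution is given by $w+\tanh w=t$, and $y\equiv0$. For $u=2$, we have $y(0)=\tanh1-1\ne0$. Thus $\sin t$ is universal for leaky nets, but $t$ is not.

## 7. FINITELY MANY MEASUREMENTS

Consider a family of leaky nets at rest whose coefficients and resting state depend analytically on a parameter $\vartheta$ in an open set $\Omega\subseteq\mathbb R^r$. Fix an input $u^*$ to which Theorem 1 applies for every pair in the family, and let $y_\vartheta$ be the response. Let $I$ be any open interval of positive times.

**THEOREM 4.** *For almost every $(t_1,\dots,t_{2r+1})\in I^{2r+1}$, the following statements hold.*

(a) *Any two nets in the family whose responses agree at these times are i/o equivalent.*

(b) *Let $\vartheta^*\in\Omega$, let $Z$ be the set of parameters i/o equivalent to it, and let $\mathcal K\subset\Omega$ be compact. There are $c,\gamma>0$ such that*

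$$\operatorname{dist}(\vartheta,Z)\le c\max_i|y_\vartheta(t_i)-y_{\vartheta^*}(t_i)|^\gamma\qquad\text{for all }\vartheta\in\mathcal K.$$

*Proof.* Sontag (2002) proved the following for any real analytic function on $\Omega\times I$: for almost every choice of $2r+1$ points of $I$, any two parameters that give the same values at those points give the same values on all of $I$. Apply this to each coordinate of $y_\vartheta(t)$. Theorem 1 then gives (a).

By (a), the analytic function $E(\vartheta)=\sum_i|y_\vartheta(t_i)-y_{\vartheta^*}(t_i)|^2$ has zero set $Z$. The Łojasiewicz inequality (Bierstone & Milman, 1988) bounds $\operatorname{dist}(\vartheta,Z)$ on $\mathcal K$ by a constant times a positive power of $E(\vartheta)$. This is (b). ■

Statement (b) gives a Hölder bound on the effect of measurement errors, although its constants are not explicit. For related sampling results on feedforward nets, see Grohs and Trödler (2026).

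## 8. CONCLUSIONS

For leaky tanh nets of any size and depth, one elementary experiment determines the entire i/o behavior, with no exceptional weights. One trace also determines the neurons that are needed to produce it, together with their connections. The underlying reason is that, along every trajectory, the activations are as algebraically independent as the linear relations among their arguments allow.

These are uniqueness results, and they leave open the following problems:

- Bound the constants in Theorem 4(b) in terms of the size of the net.
- Find an efficient procedure that reconstructs a net from its step response.
- Determine which activations, besides tanh and the logistic function, satisfy Theorem 1.
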